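# Sparse coding with autoencoders is NP-hard below square-root sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we observe $y=A^*x^*$, where $A^*\in\mathbb R^{h\times h}$ is orthogonal and $x^*$ is nonnegative with at most $h^p$ nonzero entries. A weight-tied ReLU autoencoder with weights $A^{*\top}$ then has zero squared loss. Rangamani et al. proved that, for $p<1/2$, the gradient of this loss is small near any sufficiently incoherent dictionary. They asked for a provable optimization algorithm, even just for the orthogonal case.

We prove that for every $p>2/5$ it is NP-hard to minimize the loss to inverse polynomial accuracy under their distributional assumptions. The hard codes are binary and exactly pairwise independent. Under randomized reductions it is also hard to approximate the dictionary, even when it is the only global minimizer. For $p<1/3$ we give a polynomial-time algorithm. The reduction builds a three-position switch from the norm form of a cubic field extension.

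## 1 Introduction

Guarantees for learning a generative model often come in two stages. One first shows that the objective behaves well near the true parameters, and then finds a way to reach that neighborhood. We study a model in which the first stage succeeds and the second is intractable.

In *dictionary learning* one observes $y=A^*x^*$ for a random sparse $x^*\in\mathbb R^h$ and seeks the columns of $A^*$, called atoms. Rangamani et al. [1] analyzed a weight-tied ReLU autoencoder on such data. Their codes are nonnegative, and their supports need only be uniform on single coordinates and on pairs. For sparsity $h^p$ with $p<1/2$ and small coherence, they bounded the expected gradient near $A^*$. They asked whether gradient descent reaches this neighborhood from a random start. They also asked for any provable optimization algorithm when $A^*$ is square and orthogonal.

Known algorithms assume more. Nguyen, Wong and Hegde [2] start the autoencoder near $A^*$. Oja and Plumbley [3] treat the orthogonal nonnegative problem for independent sources. The methods of [4, 5] use fully random supports. Arora, Ge and Moitra [6] reach sparsity of order $h^{1/4}$ under weak bounds on second and third moments. With independent centered coefficients they reach $h^{2/5}$ under bounded third moments of the support, and approach $h^{1/2}$ under bounded higher moments.

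The closest hardness results allow arbitrary data. They cover sparsest dictionaries [7], nonnegative factorization [8], complete positivity [9], recognition of intersection graphs of set systems [10], and supervised ReLU training [11]. Tang et al. [12] exhibit spurious partial minima for untied sparse autoencoders, which does not exclude other algorithms. We know of no earlier NP-hardness result within the model of [1].

**We show that for every $p>2/5$, minimizing the autoencoder loss is NP-hard under the assumptions of [1], even with an orthogonal dictionary and no noise. Unless NP = RP, their local theorem therefore cannot be upgraded to polynomial-time global convergence throughout its own range $p<1/2$.**

### 1.1 A motivating example from finite geometry

Let $x^*$ be the indicator of the points on a random line of the projective space $PG(3,q)$. Its sparsity is about $h^{1/3}$. Two lines meet exactly when they are coplanar, so describing each line by the planes containing it preserves all inner products. By this classical duality, the same data have two orthogonal dictionaries with binary codes.

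We regard these dictionaries as the positions of a switch. We will show that identifying an atom of one switch with an atom of another forbids one pair of positions. With two-position switches such constraints express only 2-SAT. Our main construction is a switch with three positions, with atoms that are absent in just one position. It has dimension $\Theta(q^5)$ and sparsity $\Theta(q^2)$, which gives the exponent $2/5$. Its geometric ingredient is the classical André net [13], also studied as a hyper-regulus [14].

## 2 The architecture and the distributional assumptions

For $W\in\mathbb R^{h\times h}$ with rows $W_j$ and a scalar bias $\epsilon\ge0$, put
$$r=\mathrm{ReLU}(Wy-\epsilon\mathbf 1),\qquad \hat y=W^\top r,\qquad L(W)=\tfrac12\,\mathbb E\|\hat y-y\|^2 .$$
We call $W$ *$\delta$-close* to $A^*$ if, after permuting its rows, $\|W_j-A^*_j\|\le\delta$ for all $j$.

**Assumptions on the data.** A *$p$-sparse instance* is the law of $y=A^*x^*$, where $A^*$ is orthogonal and $S=\operatorname{supp}x^*$ satisfies the following conditions.

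- Always $|S|\le k=h^p$.
- The probabilities $\rho_1=\Pr[i\in S]\ge1/h$ and $\rho_2=\Pr[i,j\in S]$ do not depend on $i\ne j$.
- Given $S$, the nonzero entries are uncorrelated and lie in a fixed interval $[a,b]$ with $a>0$. Their first two moments $m_1,m_2$ depend on neither $S$ nor the coordinate.

This is a special case of the model of [1]. In our hard instances every nonzero entry equals $1$.

## 3 Main Results

### 3.1 Recovery of the atoms by clustering

The first result adapts the connection-graph method of [6] to these assumptions.

**Theorem 3.1.** Fix $p<1/2$ and $C>0$, and let $h$ be large. From samples of a $p$-sparse instance one can compute in polynomial time, with probability at least $1-1/h$, a list containing a vector within $h^{-C}$ of every atom. If $p<1/3$, one can compute a matrix that is $h^{-C}$-close to $A^*$.

Thus for $p<1/3$ and $\epsilon=0$, any inverse polynomial loss can be reached efficiently.

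### 3.2 Hardness of training the autoencoder

**Theorem 3.2 (Main Theorem).** Fix $p\in(2/5,1/2)$. There are a constant $C$ and a deterministic polynomial-time map from 3-CNF formulas $\varphi$ to distributions on $\mathbb Q^h$ with the following properties. The distribution is listed explicitly, and each of its points has probability at least $h^{-C}$. For every bias $0\le\epsilon\le h^{-C}$:

1. Each satisfying assignment $s$ yields an orthogonal matrix $A_s$ for which the distribution is a $p$-sparse instance. The code $A_s^\top y$ is binary, with pairwise independent coordinates of mean $\Theta(h^{p-1})$, and $\min L=0$.
2. If $L(W)\le h^{-C}$, then $W$ is $(1/h)$-close to $A_s$ for some satisfying assignment $s$. If $L(W)=\epsilon=0$, it is $0$-close.
3. From any matrix that is $\frac12$-close to some $A_s$, one can compute $s$ in polynomial time.

No orthogonality or norm bound is imposed on $W$. Since $A_s$ has zero coherence, the hypotheses of the main theorem of [1] hold with arbitrarily large exponents $\xi$ and $\nu$. The bias prescribed there is then at most $h^{-C}$.

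**Corollary 3.3.** For every $p>2/5$ there is $C$ such that the following hold for $0\le\epsilon\le h^{-C}$. Unless P = NP, no polynomial-time algorithm finds $W$ with $L(W)\le h^{-C}$ on every explicitly given $p$-sparse instance. Unless NP = RP, no randomized polynomial-time algorithm does so, and none finds a matrix $\frac12$-close to $A^*$. The randomized statements hold even under the promise that, at zero bias, $A^{*\top}$ is the unique global minimizer up to row permutation.

*Proof.* Increasing $p$ enlarges the class of instances, so assume $p<1/2$. By Theorem 3.2, either kind of output yields a satisfying assignment. If $\varphi$ has exactly one, the promise holds by part 2. Valiant and Vazirani [15] showed that solving uniquely satisfiable formulas in randomized polynomial time implies NP = RP. ∎

The corollary also covers algorithms that see only samples. Its statement about finding $A^*$ applies to every architecture and loss. For $2/5<p<1/2$, one can thus list polynomially many vectors that include all the atoms, yet selecting the atoms is hard.

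**Roadmap.** Section 4 proves Theorem 3.1. Section 5 derives Theorem 3.2 from Lemma 5.1, which builds one switch, and Lemma 5.2, which couples many switches. These lemmas are proved in the Appendix.

## 4 Clustering finds the atoms (Proof of Theorem 3.1)

Draw $R$ samples, with $R$ a sufficiently large power of $h$. Call two samples adjacent if their inner product is at least $a^2/2$. This happens exactly when their supports meet. Let $\mathcal C_i$ be the set of samples whose support contains $i$.

Counting pairs gives $(h-1)\rho_2\le(k-1)\rho_1$. By Hoeffding's inequality, with probability $1-o(1/h)$,
$$|\mathcal C_i|=(1+o(1))\rho_1R,\qquad |\mathcal C_i\cap\mathcal C_j|\le(2k/h)|\mathcal C_i|\quad\text{for all }i\ne j .$$
A sample outside $\mathcal C_i$ is then adjacent to at most a fraction $2k^2/h$ of $\mathcal C_i$. Choose a constant $t$ with $R(2k^2/h)^t<1$. By a union bound, some $t$-tuple from $\mathcal C_i$ has common neighborhood exactly $\mathcal C_i$. We enumerate the common neighborhoods of all $t$-tuples.

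With $B_i=\sum_{j\ne i}A_j^*$, we have
$$\mathbb E[y\mathbf 1_{i\in S}]=m_1(\rho_1A_i^*+\rho_2B_i),\qquad \mathbb E[y\mathbf 1_{i\notin S}]=m_1(\rho_1-\rho_2)B_i .$$
Projecting the first vector orthogonally to the second and normalizing gives $A_i^*$. We apply the empirical version of this formula to every enumerated set for which it is defined. For $\mathcal C_i$, Hoeffding's inequality makes the error at most $h^{-C}$.

Now let $p<1/3$, and consider a clique contained in no $\mathcal C_i$. Fix a member with support $S$. For each $i\in S$, fix a member whose support $S_i$ omits $i$. Every member contains some $i\in S$ and some $j\in S_i$. The clique therefore has size at most $(2k^3/h)\max_i|\mathcal C_i|=o(\rho_1R)$.

Keep the enumerated cliques that are at least half as large as the largest one. The inclusion-maximal sets among them are exactly $\mathcal C_1,\dots,\mathcal C_h$. ∎

## 5 Small loss encodes a satisfying assignment (Proof of Theorem 3.2)

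### 5.1 Switches

For $d\in\{2,3\}$, let $\Gamma_d$ be the bipartite graph formed by the $d$ internally disjoint paths
$$c_0-T_{t,1}-c_{t,1}-T_{t,2}-c_{t,2}-T_{t,3}-c_{t,3}-T_0\qquad(1\le t\le d).$$
We call the vertices $c$ *layers* and the vertices $T$ *tokens*. There are exactly $d$ perfect matchings. Write $\mathcal M_t$ for the one containing $c_0T_{t,1}$. The edge $c_{t,j}T_{t,j}$ belongs to $\mathcal M_{t'}$ exactly when $t'\ne t$.

Let $q$ be a large prime, and put $N=q^2+q+1$ and $\rho=q^{-3}$.

**Lemma 5.1.** In time $q^{O(1)}$ one can construct the following rational objects in $H=\mathbb R^{(3d+1)Nq^3}$:

- a vector $u$;
- $Nq^3$ unit vectors, called *candidates*, for each edge of $\Gamma_d$, with one candidate on each edge $c_{t,j}T_{t,j}$ marked as a *port*;
- a random vector $y$ whose outcome probabilities have a common denominator $q^{O(1)}$. Zero is an outcome, and certain nonzero outcomes are called *pieces*.

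They have these properties.

**(a)** The candidates on $\mathcal M_t$ form an orthonormal basis $\mathcal B_t$. Every candidate $\alpha$ has $\langle\alpha,u\rangle=1$ and $\langle\alpha,y\rangle\in\{0,1\}$. Also $\langle u,y\rangle\le20N$, $\mathbb Ey=\rho u$ and $\operatorname{Cov}y=\rho(1-\rho)I$.

**(b)** Two distinct candidates are orthogonal if their edges are equal or vertex-disjoint. Otherwise their inner product has absolute value in $[q^{-O(1)},1/4]$.

**(c)** The joint law of the port values $\langle e,y\rangle$ has density $1+O(q^{-2})$ with respect to independent Bernoulli$(\rho)$ variables.

**(d)** Call a piece *simple* if at most one port has value $1$ on it. For every outcome $y$, the vector $u-y$ is a sum of simple pieces. For $y=0$, these can be chosen so that the sum of any two of them is an outcome.

**(e)** There is a constant $C_0$ with the following property. Suppose $0\le\zeta\le q^{-C_0}$, $|\langle w,u\rangle-1|\le\zeta$, and $\langle w,y\rangle$ is within $\zeta$ of $\{0,1\}$ for every outcome. Then $w$ is within $q^{C_0}\zeta$ of a candidate.

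We call this structure a *switch* with *positions* $1,\dots,d$. The lemma is proved in Appendix A.

### 5.2 Wiring the switches

A *conflict* is a forbidden pair of positions of two switches. We may assume that each clause of $\varphi$ has three literals, allowing repetitions.

For each variable take a cycle of at least four two-position switches. Let "true" at each switch conflict with "false" at the next. This forces all switches on the cycle to agree.

For each clause $\ell_1\vee\ell_2\vee\ell_3$ take a three-position switch. Position $t$ conflicts with $\ell_t$ being false and with each earlier literal being true. It therefore asserts that $\ell_t$ is the first true literal. Attach each of these conflicts to a fresh switch on the relevant cycle, keeping the attached switches nonadjacent on that cycle.

Conflict-free choices of positions correspond bijectively to satisfying assignments. Each position has at most three conflicts, and the conflicts form a simple triangle-free graph on the switches. Let it have $M$ vertices and $E$ edges.

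Give each conflict at position $t$ its own port on an edge $c_{t,j}T_{t,j}$, and unmark the unused ports. Properties (c) and (d) persist. The ports of a switch are orthonormal by (b). Identify the two ports assigned to each conflict, obtaining
$$\mathbb R^h=\mathbb R^E\oplus\bigoplus_g\bigl(H_g\ominus\operatorname{span}(\text{ports of }g)\bigr),\qquad h=\sum_g\dim H_g-E .$$
Householder reflections extend the ports to a rational orthonormal basis of $H_g$, so all coordinates remain rational. Nonadjacent switches occupy orthogonal spaces. If $g$ and $g'$ share the port $e$, then
$$\langle v,v'\rangle=\langle v,e\rangle\langle v',e\rangle\qquad(v\in H_g,\ v'\in H_{g'}).\tag{1}$$

A *configuration* is a vector $y\in\mathbb R^h$ whose projection $y_g$ to each $H_g$ is an outcome of that switch. Let $u$ be the vector with projections $u_g$. Then $\|u\|^2=h$.

Choose $q$ between $KM^\beta$ and $2KM^\beta$, where $\beta=(1-p)/(5p-2)>1$ and $K$ is a large constant. Since $h=\Theta(q^5M)$,
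$$20NM\le h^p,\qquad \rho=\Theta(h^{p-1}).\tag{2}$$

**Lemma 5.2.** One can compute in polynomial time a distribution on configurations, with every support point of probability at least $h^{-O(1)}$, such that:

- each $y_g$ has the law of Lemma 5.1;
- $\mathbb Ey=\rho u$ and $\operatorname{Cov}y=\rho(1-\rho)I$;
- the support contains every configuration with at most four nonzero $y_g$.

The lemma is proved in Appendix B. This distribution is the output of the reduction. We call its support points *samples*. It has the following property.

> **(★)** For every sample $y$, the vector $u-y$ is a sum of at most $2h$ samples. For $y=0$, these can be chosen so that the sum of any two of them is a sample.

To see this, decompose each $u_g-y_g$ by Lemma 5.1(d). This uses at most $\dim H_g$ pieces, because pieces are nonzero binary vectors in $\mathcal B_1$. A port with value $0$ on $y$ occurs in exactly one piece at each of its two switches. Join those two pieces into a configuration. Each remaining piece contains no port and is a configuration by itself. These configurations involve at most two switches, and their pairwise sums at most four.

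### 5.3 Assembling the proof

**Part 1.** Let $t(g)$ be the positions corresponding to $s$. Take as the columns of $A_s$ the candidates that lie in $\mathcal B_{t(g)}$ for every switch $g$ to which they belong.

Each port lies in the chosen basis of at least one of its two switches. If it lies in both, it is counted once, and otherwise it is dropped. There are therefore $\sum_g\dim H_g-E=h$ columns.

Two columns in a common switch are orthogonal by (a). For two other columns in adjacent switches, one of the two chosen bases contains the shared port, so one factor in (1) vanishes. Hence $A_s$ is orthogonal.

By (a) and (2), the code $A_s^\top y$ is binary with at most $h^p$ ones. By Lemma 5.2 its coordinates have mean $\rho$ and are uncorrelated, hence pairwise independent. Finally, $W=\theta A_s^\top$ has zero loss when $\theta>0$ and $\theta(\theta-\epsilon)=1$.

**Part 2.** Put $\eta=\max\{L(W),\epsilon\}\le h^{-C}$. We write $\approx$, $\gtrsim$ and $\lesssim$ for relations that hold up to an additive error $h^{O(1)}\eta^{\Omega(1)}$. We call a quantity *noticeable* if it is at least $h^{-O(1)}$. The implied constants do not depend on $C$. We choose $C$ last, so that all errors are negligible beside the noticeable quantities below. When $\eta=0$, all errors vanish.

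Every sample has noticeable probability, so $\hat y\approx y$ on every sample.

*Step 1: $W$ is nearly orthogonal and $Wy$ is nearly nonnegative.* A unit vector in $\ker W$ would give $2L(W)\ge\rho(1-\rho)$. Thus $W$ is invertible. Let $v_j$ be column $j$ of $W^{-1}$, so that $r_j=\langle v_j,\hat y\rangle$. Put
$$v=v_j/\|v_j\|,\qquad w=W_j/\|v_j\|,\qquad \epsilon'=\epsilon/\|v_j\|.$$
On every sample,
$$(\langle w,y\rangle-\epsilon')_+\approx\langle v,y\rangle.\tag{3}$$
In particular $\langle v,y\rangle\gtrsim0$. Its variance is $\rho(1-\rho)$, so it is noticeable on some sample. Hence $\langle v,u\rangle=\mathbb E\langle v,y\rangle/\rho$ is noticeable.

Write $u=\sum_ly^l$ as in (★), numbered so that $\langle v,y^1\rangle$ is noticeable. The ReLU in (3) is active at $y^1$ and at every $y^1+y^l$ with $l\ne1$. Therefore $\langle w-v,y^1\rangle\approx\epsilon'$ and $\langle w-v,y^l\rangle\approx0$ for $l\ne1$. Summing gives $\langle w-v,u\rangle\approx\epsilon'$.

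By (3), the quantity $\epsilon'-\langle w-v,y\rangle$ is $\gtrsim0$ on every sample, and its mean is $\approx(1-\rho)\epsilon'$. So $|\langle w-v,y\rangle|\lesssim h^{O(1)}\epsilon'$ on every sample. The covariance of $y$ then gives $\|w-v\|\lesssim h^{O(1)}\epsilon'$. Consequently
$$1=\langle W_j,v_j\rangle=\|v_j\|^2\langle w,v\rangle\le2\|v_j\|^2+h^{O(1)}\epsilon\|v_j\| ,$$
which forces $\|v_j\|\ge1/2$. It follows in turn that $\epsilon'\approx0$, $w\approx v$, $\|v_j\|\approx1$ and $W_j\approx v_j$. Thus $WW^\top\approx I$, and $\langle W_j,y\rangle\gtrsim0$ on every sample.

*Step 2: the hidden units are nearly binary.* Put $z_j=\langle W_j,y\rangle$ and $\mu_j=\langle W_j,u\rangle$. By Step 1 and (★), $0\lesssim z_j\lesssim\mu_j$ on every sample. Lemma 5.2 gives
$$\mathbb E[z_j(\mu_j-z_j)]=\rho(1-\rho)\bigl(\mu_j^2-\|W_j\|^2\bigr).\tag{4}$$
Hence $\mu_j\gtrsim1$. Since $\sum_j\mu_j^2=\|Wu\|^2\approx h$, every $\mu_j\approx1$. Now (4) shows that $z_j\approx0$ or $z_j\approx1$ on each sample.

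*Step 3: each row is near a candidate.* Write a row as $\sum_gw^g$ with $w^g\in H_g$. Its value on a configuration is $\sum_g\langle w^g,y_g\rangle$. On a piece containing no port, $w^g$ is nearly binary by Step 2.

Let $g,g'$ share a port $e$, and let $y_g,y_{g'}$ range over the simple pieces containing $e$. Every sum $\langle w^g,y_g\rangle+\langle w^{g'},y_{g'}\rangle$ is nearly binary. Transfer a multiple of $e$ between $w^g$ and $w^{g'}$ so that the minimum of the first summand is zero. The second summand is then always nearly binary, and hence so is the first. The transfer affects no other simple piece. After doing this for all ports, each $w^g$ is nearly binary on all simple pieces.

By (d), the numbers $\langle w^g,u_g\rangle$ are near nonnegative integers. Their sum is $\approx1$, so all but one are $\approx0$. Consider a switch with $\langle w^g,u_g\rangle\approx0$. Applying (d) to a simple piece shows that $w^g$ nearly vanishes on it. Applying (d) again shows that $w^g$ nearly vanishes on every outcome, so $w^g\approx0$. Lemma 5.1(e) applies to the one remaining $w^g$.

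*Step 4: the candidates encode an assignment.* By (b) and (1), an inner product of two candidates is zero or noticeable in absolute value. The $h$ candidates from Step 3 therefore form an exact orthonormal basis $\mathcal B$.

In each switch, the edges carrying a member of $\mathcal B$ form a matching, by (b). If one of these matchings were not perfect, then
$$|\mathcal B|\le\sum_g\dim H_g-Nq^3<h .$$
So each switch has a position $t(g)$.

Suppose these positions violate the conflict with port $e$ between $g$ and $g'$. In each of the two switches, the layer of $e$ is then matched along its other edge. Choose members of $\mathcal B$ on those two edges. By (b) and (1), their inner product has absolute value strictly between $0$ and $1$, a contradiction.

The positions therefore come from a satisfying assignment $s$. Every member of $\mathcal B$ is by definition a column of $A_s$. This proves part 2.

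**Part 3.** By (b) and (1), distinct candidates are more than $1$ apart. Round each row to the nearest candidate, and read off the matchings. ∎

## 6 Conclusion

**With pairwise uniform supports and an orthogonal dictionary, the tied ReLU autoencoder can be trained in polynomial time for $p<1/3$, and training it is NP-hard for $p>2/5$.** A polynomial-time global convergence theorem for the full range of [1] needs an additional hypothesis on the codes, unless NP = RP.

We have not settled the interval $1/3\le p\le2/5$. A sparser three-position switch would narrow it. Our instances have constant nonzero coefficients, and we do not know whether hardness persists when their variance is bounded below. It is also open whether reaching a small constant relative loss is hard.

# Appendix

## A A switch from the cubic norm form (Proof of Lemma 5.1)

### A.1 Three families of planes

Regard $V=\mathbb F_{q^3}^2$ as a six-dimensional space over $\mathbb F_q$. *Points* and *planes* are its subspaces of dimension one and three. Fix a spanning vector for each point, so that functionals can be evaluated on points.

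Let $\operatorname{Nm}(x)=x^{1+q+q^2}$, and let $\gamma$ generate the group of elements of norm one, which has order $N$. Let $\Omega$ consist of the $N^2$ points spanned by vectors $(x,x')$ with $\operatorname{Nm}(x)=\operatorname{Nm}(x')\ne0$. Define indices $i_1,i_2,i_3\in\mathbb Z_N$ on $\Omega$ by
$$\gamma^{i_f}=\bigl(x'/x^{q^f}\bigr)^{q^f}\qquad(f=1,2,3).$$
The product of the right sides is $\operatorname{Nm}(x')/\operatorname{Nm}(x)=1$, so $i_1+i_2+i_3=0$. The indices determine $x'/x$ and $x^{q-1}$, and hence the point. They therefore identify $\Omega$ with the set of all triples of sum zero.

Each level set of $i_f$ is the point set of a plane $\{(x,\kappa x^{q^f})\}$ with $\operatorname{Nm}(\kappa)=1$. We obtain three families of $N$ planes, each partitioning $\Omega$. Two planes in one family are complementary in $V$. Two planes from different families share exactly one point.

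The subspace $\mathbb F_{q^3}\times\{0\}$ is complementary to all these planes. Let $Z_0\subset V^*$ be its annihilator. For each of our planes $P$, restriction maps every coset of $Z_0$ bijectively onto $P^*$.

### A.2 Pieces and candidates

At each layer of $\Gamma_d$, assign distinct families to its edges. Let $P(c,T,i)$ be the plane of index $i$ in the family assigned to $cT$.

An *index vector* $\iota$ gives each token $T$ a value $\iota_T\in\mathbb Z_N$. When $d=3$, we require the values at the three neighbors of $c_0$ to sum to zero. For each layer $c$, the planes $P(c,T,\iota_T)$ on its edges share one point $\omega_c(\iota)$. For uniform $\iota$, the coordinates are uniform and pairwise independent. Also $\omega_c$ is uniform on $\Omega$, and it is independent of $\iota_T$ whenever $T$ is not adjacent to $c$.

For now, a candidate is a tuple $(c,T,i,\chi)$, where $cT$ is an edge and $\chi\in P(c,T,i)^*$. Pieces are sets of candidates of two kinds.

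- For $z\in V^*$, the *wide piece* $G_c(z)$ consists of the candidates of layer $c$ for which $\chi$ is the restriction of $z$.
- For an index vector $\iota$ and labels $\sigma_c\in\mathbb F_q$, the *narrow piece* $\Lambda(\iota,\sigma)$ consists of the candidates with $i=\iota_T$ and $\chi(\omega_c(\iota))=\sigma_c$.

In position $t$, represent a piece by its indicator vector on the candidates of $\mathcal M_t$. **The inner products of these vectors do not depend on $t$.** There are three cases.

*Two wide pieces.* Different layers give zero. In one layer, $\langle G_c(z),G_c(z')\rangle$ is the number $m$ of planes of the chosen family on which $z-z'$ vanishes. This functional vanishes at exactly $(q+1)N+q^2m$ points of $\Omega$. So $m$ is the same for all families.

*A wide and a narrow piece.* The inner product is $\mathbf 1[z(\omega_c)=\sigma_c]$.

*Two narrow pieces.* A matched edge $cT$ contributes $0$ if $\iota_T\ne\iota'_T$. It contributes $q$ if $\iota_T=\iota'_T$ and $\omega_c\ne\omega'_c$. It contributes $q^2\mathbf 1[\sigma_c=\sigma'_c]$ if $\omega_c=\omega'_c$. Since the matching is perfect, the total is
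$$q\sum_T\mathbf 1[\iota_T=\iota'_T]+\sum_c\mathbf 1[\omega_c=\omega'_c]\bigl(q^2\mathbf 1[\sigma_c=\sigma'_c]-q\bigr).$$

### A.3 The distribution, and property (a)

Put $\lambda=q^2/N$, so that $\lambda\rho=1/(Nq)$. Define $\tau=\Theta(q^{-2})$ by
$$\tau\left(\frac{\lambda}{q^3(q^3-1)}+\frac{q+1}{N^2q}\right)=\rho^2.\tag{5}$$
With probability $\tau$, let $y$ be a narrow piece with uniform $\iota$ and $\sigma$.

Otherwise choose counts $n_c\in\{0,1,2\}$ as described below. Independently for each layer, choose a uniform coset of $Z_0$ and a uniform $n_c$-subset of it. Let $y$ be the sum of the corresponding wide pieces. These pieces are disjoint, by the bijection in A.1.

We specify the counts by a measure of total mass $1-\tau$ on the vectors $\Delta=(n_c-1)_c$. Write $\mathbf e_c$ for the coordinate vectors.

1. Spread mass $\tau$ uniformly over $\{-1,0,1\}^{3d+1}$.
2. Put mass $\tau(1-\lambda)^2/2$ on $\mathbf e_c-\mathbf e_{c'}$ for each ordered pair $c\ne c'$.
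3. Add mass at $\pm\mathbf e_c$ until $\{\Delta_c=1\}$ has mass $\tau\lambda/2$ and $\{\Delta_c=-1\}$ has mass $\tau(3\lambda-2)/2$.
4. Put the remaining mass, which is $1-O(\tau)$, at zero.

The third step is possible for large $q$: the first two give each event mass $(1/3+o(1))\tau$, and the targets are $(1/2+o(1))\tau$. We have $\int\Delta_c=\tau(1-\lambda)$, $\int\Delta_c^2=\tau(2\lambda-1)$ and $\int\Delta_c\Delta_{c'}=-\tau(1-\lambda)^2$. Hence
$$\int n_c=1-\tau\lambda,\qquad\int n_c^2=1,\qquad\int n_cn_{c'}=1-\tau\lambda^2 .$$
Zero and all pieces are outcomes, and all probabilities have a common denominator $q^{O(1)}$.

The two modes contribute as follows to the probability that $y$ contains given candidates.

| Candidates | Wide mode | Narrow mode |
|---|---|---|
| One candidate | $(1-\tau\lambda)\rho$ | $\tau/(Nq)$ |
| Two on one edge, same plane | $\tau\lambda/(q^3(q^3-1))$ | $\tau(q+1)/(N^2q)$ |
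| Two on one edge, different planes | $\rho^2$ | $0$ |
| Two on vertex-disjoint edges | $(1-\tau\lambda^2)\rho^2$ | $\tau/(Nq)^2$ |

The second row uses that distinct functionals on a plane agree at $q+1$ of its $N$ points. The third uses that the planes are complementary. The first row sums to $\rho$, and each other row sums to $\rho^2$, by (5) and the definition of $\lambda$.

So in every position, $y$ has mean $\rho\mathbf 1$ and covariance $\rho(1-\rho)I$. In particular the pieces span the space. Their Gram matrix is the same in all positions, so rational orthogonal maps identify all these spaces with that of position $1$. Call this space $H$.

Each edge lies in some perfect matching, so each candidate becomes a unit vector of $H$. Its inner products with the pieces record membership. The vector therefore does not depend on which matching is used.

The sum $u_c$ of $G_c(z)$ over any coset of $Z_0$ covers every candidate of layer $c$ once. Put $u=\sum_cu_c$. There are at most ten layers, so $\langle u,y\rangle\le20N$. This proves (a).

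### A.4 Properties (b), (c) and (d)

By (a), any two candidates satisfy
$$\rho(1-\rho)\langle\alpha,\alpha'\rangle=\Pr[y\text{ contains both}]-\rho^2 .$$
The table handles equal and vertex-disjoint edges. If the edges share only a token, the right side is
$$\tau\left(\frac{\mathbf 1[i=i']}{Nq^2}-\frac1{(Nq)^2}\right),$$
which is nonzero and $O(q^{-6})$.

If the edges share only a layer, their planes meet in a point $\omega$. When $\chi(\omega)=\chi'(\omega)$, the probability is $\Theta(q^{-5})$, because the planes span a five-dimensional space. Otherwise both candidates can occur only when $n_c=2$, and the probability is $O(\tau\rho^2)$.

In each case the inner product is nonzero, is $O(q^{-2})$, and has denominator $q^{O(1)}$. This proves (b).

Choose all ports to have index $i=1$. They lie in distinct layers and have distinct tokens. In the wide mode, given the counts, they are independent with means $n_c\rho$. In the narrow mode, any $m$ ports occur together with probability at most $(Nq)^{-m}\le\rho^m$. Indeed, their indices are independent unless all three constrained tokens are involved, and that event is impossible because $3\ne0$ in $\mathbb Z_N$. The wide mode with all counts equal to $1$ has probability $1-O(\tau)$. This proves (c).

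For a wide outcome, complete the chosen subset in each layer to its coset, using $Z_0$ if the subset is empty. Wide pieces are simple, and any two of those used sum to an outcome.

For a narrow outcome $\Lambda(\iota,\sigma)$, let $\delta$ be the index vector with all entries $1$, except for the entry $-2$ at $T_{3,1}$ when $d=3$. Since $N$ is odd, each coordinate of $\iota+m\delta$ runs through $\mathbb Z_N$ as $m$ does. For each $m$, choose $q$ label vectors so that each layer sees every label once, including $\sigma$ when $m=0$. The resulting $Nq$ pieces sum to $u$.

Labels can be permuted separately in each layer, and there are at most nine ports. For $q>9$ we can thus place the ports outside the given piece in distinct pieces. This proves (d).

### A.5 Property (e)

We first reduce to $\zeta=0$. Round $\langle w,y\rangle$ to $\tilde z(y)\in\{0,1\}$, and set
$$w^\sharp=(\mathbb E\,yy^\top)^{-1}\,\mathbb E[\tilde z(y)\,y].$$
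Then $\|w^\sharp-w\|\le q^{O(1)}\zeta$. In the basis $\mathcal B_1$, the entries of $w^\sharp$ have a common denominator $q^{O(1)}$, while $u$ and all outcomes are integral. For $C_0$ large, this forces $\langle w^\sharp,y\rangle=\tilde z(y)$ and $\langle w^\sharp,u\rangle=1$. Replace $w$ by $w^\sharp$.

The numbers $\langle w,u_c\rangle$ are nonnegative integers with sum $1$. So $w$ vanishes on the wide pieces of all layers but one, say $c$. The set
$$X=\{z:\langle w,G_c(z)\rangle=1\}$$
meets each coset of $Z_0$ once, so $|X|=q^3$.

If $\sigma$ and $\sigma'$ differ only at a layer $c'$, counting extensions of functionals gives
$$q^3\bigl(\Lambda(\iota,\sigma)-\Lambda(\iota,\sigma')\bigr)=\sum_{z(\omega_{c'})=\sigma_{c'}}G_{c'}(z)-\sum_{z(\omega_{c'})=\sigma'_{c'}}G_{c'}(z).\tag{6}$$
Hence $\langle w,\Lambda(\iota,\sigma)\rangle$ depends on the labels only through $\sigma_c$. Also, for each $\omega\in\Omega$, the sizes of the $q$ fibers of $z\mapsto z(\omega)$ on $X$ differ by multiples of $q^3$. This map is therefore either equidistributed or constant on $X$.

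Let $Q\subset V$ be the subspace of vectors at which all $z\in X$ agree. Expanding $w$ in $\mathcal B_1$ writes $\mathbf 1_X$ as a sum of functions, each depending on the restriction of $z$ to one of our planes. Its Fourier transform thus vanishes at nonzero vectors whose points lie outside $\Omega$. By the previous paragraph, the transform has modulus $|X|$ on $Q$ and vanishes elsewhere.

Parseval's identity gives $|Q||X|^2=q^6|X|$. So $Q$ is a plane whose points lie in $\Omega$, and $X=\{z:z|_Q=\chi\}$ for some $\chi\in Q^*$.

It remains to identify $Q$. Define
$$F(\iota)=\sum_{\sigma_c\in\mathbb F_q}\langle w,\Lambda(\iota,\sigma)\rangle .$$
This is nonnegative, and by (6) it is at least $1$ when $\omega_c(\iota)\subset Q$. That event has probability $1/N$. The average narrow piece is $u/(Nq)$, so $\mathbb EF=1/N$. Hence $F=\mathbf 1[\omega_c\subset Q]$.

On the other hand, $F=q\,\mathbb E_\sigma\langle w,\Lambda(\iota,\sigma)\rangle$. Expanding in $\mathcal B_1$ shows that this is a sum of functions of single coordinates $\iota_T$. Pairwise independence then gives
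$$F-\frac1N=\sum_T\Bigl(\mathbb E[F\mid\iota_T]-\frac1N\Bigr).$$
Only the at most three neighbors of $c$ contribute. Evaluating at an index vector with $F=1$, we find a plane $P(c,T,i)$ that shares at least $N/3>q+1$ points with $Q$. Distinct planes share at most $q+1$ points, so $Q=P(c,T,i)$.

Thus $w$ agrees with the candidate $(c,T,i,\chi)$ on all wide pieces. By the formula for $F$ and (6), it also agrees on all narrow pieces. The pieces span $H$, so $w$ is this candidate. ∎

## B Coupling the switches (Proof of Lemma 5.2)

### B.1 The port values

Let $f_g$ be the density in Lemma 5.1(c), as a function of the port values $X_e$ of switch $g$. These values are pairwise independent with mean $\rho$. So $f_g-1$ is a linear combination of monomials $\prod_{e\in U}(X_e-\rho)$ with $|U|\ge3$.

We start from the standard 36-wise independent Bernoulli$(\rho)$ family [16]. Assign the ports distinct elements of $\mathbb F_{q^3}$, and set $X_e=1$ when a uniform polynomial of degree less than $36$ vanishes at the element of $e$. Reweight this law by
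$$\Phi=1+\sum_j(f_j-1)+\sum_{j<j'}(f_j-1)(f_{j'}-1),$$
where $j,j'$ range over switches. Since $M/q^2$ is small, $1/2\le\Phi\le2$.

Let $\psi$ be a function of the ports of two switches $g\ne g'$. We claim that, under the starting law,
$$\mathbb E[\psi\Phi]=\mathbb E[\psi f_gf_{g'}].\tag{7}$$
Each term involves at most 36 ports, so we may treat the ports as independent. Consider a monomial from $f_j-1$ with $j\notin\{g,g'\}$. Its contribution vanishes unless each of its ports also occurs in another factor. It has at least three ports, and the conflict graph is simple. So there must be a second factor $f_{j'}-1$ with $j'\notin\{g,g'\}$, and $j$ must be adjacent to $g$, $g'$ and $j'$.

The same argument makes $j'$ adjacent to $g$. Then $g,j,j'$ form a triangle, which is excluded. The surviving terms sum to $f_gf_{g'}$, proving (7).

The density $f_gf_{g'}$ gives both switches their correct port laws. It makes them independent if they are nonadjacent, and conditionally independent given their shared port otherwise. In particular $\mathbb E\Phi=1$.

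Every pattern with $m\le6$ ones has positive probability, since under the starting law its probability is at least $\rho^m(1-E\rho)$. This includes the pattern of every configuration with at most four nonzero switches.

### B.2 The remaining coordinates

Choose a uniform configuration $\bar y$ with at most four nonzero switches. Independently choose the port pattern $X$ as above.

For each $g\in\{1,\dots,M\}$, divide $[0,1)$ into consecutive intervals according to the law of its outcome conditioned on its port values. Put $\bar y_g$ first whenever it is compatible with $X$. Draw independent uniform $\theta_1,\theta_2\in[0,1)$, and let $y_g$ be the outcome whose interval contains $\theta_1+g\theta_2\bmod1$.

These $M$ numbers are uniform and pairwise independent. So every $y_g$ has the correct law. Any two switches are independent, or conditionally independent given their shared port.

Within a switch, a coordinate orthogonal to the ports is uncorrelated with each port. A port takes only two values, so conditioning on it does not change the mean of that coordinate. Such coordinates in different switches are therefore uncorrelated. The same argument applies to a port not shared by the two switches. Together with Lemma 5.1(a), this gives $\mathbb Ey=\rho u$ and $\operatorname{Cov}y=\rho(1-\rho)I$.

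If $X$ is the pattern of $\bar y$ and $\theta_1,\theta_2$ are sufficiently small, then $y=\bar y$. Thus all the required configurations lie in the support.

Finally, there are polynomially many pairs $(\bar y,X)$, each of probability at least $h^{-O(1)}$. For each pair, $y$ is constant on the cells of an arrangement of polynomially many lines in the unit square. The vertices of this arrangement have rational coordinates with denominators $h^{O(1)}$. Every two-dimensional cell therefore has area at least $h^{-O(1)}$, and all areas can be computed exactly in polynomial time. ∎
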